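\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\range}{Range}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{^{\sf T}}

\title{A Reflection Proof of the Block Structure of Unique Best
  Approximations of Reducible Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Best low-rank approximation is considered for a tensor whose slices
  are symmetric and block diagonal. Eld\'en and Dehghan base a method
  for spectral tensor partitioning on the following result: if the best
  rank-$(2,2,\lambda)$ approximation, $\lambda=1,2$, is unique and is
  better than any approximation that uses only one of the two blocks,
  then it has one factor vector in each block and a core with diagonal
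  slices, and for a nonnegative tensor these vectors can be taken
  nonnegative. A proof of a few lines is given, using a reflection that
  leaves the tensor unchanged. It is valid for every $\lambda$, and the
  blocks need not be irreducible. Direct proofs are also given for two
  companion results on explicit solutions. An example of dimension
  $4\times4\times2$ shows that the uniqueness assumption cannot be
  removed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Spectral partitioning of a graph relies on the fact that its connected
components can be read off from the leading eigenvectors of the
normalized adjacency matrix, see, e.g., \cite{lux07}. Eld\'en and
Dehghan \cite{ed20} extended the method to a sequence of graphs, stored
as the slices of a tensor $\cA$. The role of the eigenvectors is then
played by the columns of $U$ in a best rank-$(2,2,\lambda)$
approximation
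\[
  \cA \approx (U,U,W)\cdot\cF .
\]
Their main result \cite[Lemma 5.1, Proposition 5.2, Corollary
5.3]{ed20}\footnote{Statement numbers, and all comments on proofs, refer
to the preprint of December 2020. We have not compared it with the
journal version.} concerns a tensor with two diagonal blocks. If the
solution is unique, and neither block alone gives an equally good
approximation, then $U$ can be chosen with one column in each block. If
$\cA$ is also nonnegative, the columns can be chosen nonnegative.

The proof in \cite{ed20} works with the approximating tensor. It is
first argued that its off-diagonal blocks vanish, and then the
factorizations of a block diagonal matrix of rank two are classified, by
a computation with several cases \cite[Appendix B]{ed20}. We know of no
other proof. In this paper both steps are replaced by one observation:
changing the sign of the coordinates in one block maps solutions to
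solutions. A unique solution subspace is therefore invariant under this
reflection, and so it splits along the blocks.

Section \ref{sec:concepts} fixes the notation. The main result is proved
in Section \ref{sec:block}, using only elementary linear algebra. For
completeness, Section \ref{sec:explicit} treats the other two
reducibility structures for which solutions are stated in \cite{ed20}.
The example in Section \ref{sec:example} shows that any proof of the main
result has to use uniqueness. The passage from reducible to nearly
reducible tensors is made in \cite{ed20} by quoting the perturbation
theory of \cite{elsa11}, and we do not revisit it.

That a unique optimum inherits the symmetries of the problem is a
classical principle, cf.\ \cite{wat83}. It appears in
\cite[Proposition 2.2]{ed20} for the interchange of two modes, and
symmetry and uniqueness of best rank-one approximations are studied in
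\cite{fri13,frot14}. Our contribution is to apply the principle to
reducibility. Nonnegativity is obtained by taking absolute values, a
standard device from Perron--Frobenius theory that is also used in
\cite[Appendix A]{ed20}.

\section{Notation and Preliminaries}
\label{sec:concepts}

\subsection{Tensor-Matrix Products}

We follow the notation of \cite{ed20}. Throughout,
$\cA\in\RR^{m\times m\times n}$ is \emph{(1,2)-symmetric}, which means
that its 3-slices $\cA(:,:,k)$ are symmetric matrices. For $z\in\RR^n$
put
\[
  A(z)=\sum_{k=1}^n z(k)\,\cA(:,:,k).
\]
The product $\cA\cdot(X,Y,Z)$ is the tensor with 3-slices
$X\tp A(z_k)Y$, where $z_k$ are the columns of $Z$, and
$(X,Y,Z)\cdot\cH=\cH\cdot(X\tp,Y\tp,Z\tp)$. For vectors $x$ and $y$, the
vector $\cA\cdot(x,y)_{1,2}\in\RR^n$ has components $x\tp\cA(:,:,k)y$.
We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the
spectral norm. Absolute values and inequalities are taken elementwise.

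\subsection{Best Rank-$(r,r,\lambda)$ Approximation}

Define
\begin{equation}
  \label{eq:Phi}
  \Phi(X,Z)=\|\cA\cdot(X,X,Z)\|^2
  =\sum_k\|X\tp A(z_k)X\|^2
  =\sum_{i,j}\|Z\tp(\cA\cdot(x_i,x_j)_{1,2})\|^2 .
\end{equation}
Let $X\in\RR^{m\times r}$ and $Z\in\RR^{n\times\lambda}$ have orthonormal
columns. Then $\cH\mapsto(X,X,Z)\cdot\cH$ is an isometry, and the
Pythagorean theorem gives
\begin{equation}
  \label{eq:pyth}
  \min_{\cH}\|\cA-(X,X,Z)\cdot\cH\|^2=\|\cA\|^2-\Phi(X,Z).
\end{equation}
As in \cite{lmv00,ed20}, the \emph{best rank-$(r,r,\lambda)$
approximation problem} is therefore written
\begin{equation}
  \label{eq:max}
  \mu=\max\{\Phi(X,Z)\;|\;X\tp X=I_r,\ Z\tp Z=I_\lambda\}.
\end{equation}
A maximizer is called a \emph{solution} and is denoted $(U,U,W)$; its
\emph{core tensor} is $\cF=\cA\cdot(U,U,W)$. The objective function in
\eqref{eq:max} depends only on $\range(X)$ and $\range(Z)$, so we are free
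to change orthonormal bases in these subspaces. The solution is called
\emph{unique} if the two subspaces are. We will need only the weaker
assumption that \emph{$\range(U)$ is unique}, i.e., the same for all
solutions.

\section{Best Approximation of Reducible Tensors}
\label{sec:reducible}

\subsection{Block Diagonal Tensors}
\label{sec:block}

Let
\begin{equation}
  \label{eq:block}
  \cA=\begin{pmatrix}\cA_1&0\\0&\cA_2\end{pmatrix},\qquad
  \cA_i\in\RR^{m_i\times m_i\times n},\quad m_1+m_2=m .
\end{equation}

\begin{lemma}\label{lem:split}
  Let the (1,2)-symmetric tensor $\cA$ have the form \eqref{eq:block},
  and let $(U,U,W)$ be a best rank-$(r,r,\lambda)$ approximation. If
  $\range(U)$ is unique, then $U$ can be chosen so that each column is
  supported in one block. For $r=2$ this gives one of the forms
  \begin{equation}
    \label{eq:forms}
    \begin{pmatrix}U_1\\0\end{pmatrix},\qquad
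    \begin{pmatrix}0\\U_2\end{pmatrix},\qquad
    \begin{pmatrix}u_1&0\\0&u_2\end{pmatrix},
  \end{equation}
  where $U_i\in\RR^{m_i\times2}$ and $u_i\in\RR^{m_i}$.
\end{lemma}

\begin{proof}
  Let $S=\dg(I_{m_1},-I_{m_2})$. Since $S\tp A(z)S=A(z)$ for all $z$, we
  have $\Phi(SU,W)=\Phi(U,W)$, and uniqueness gives
  $\range(SU)=\range(U)$. Hence, along with any vector $x$, the subspace
  $\range(U)$ contains $(x+Sx)/2$ and $(x-Sx)/2$, which are the parts of
  $x$ in the two blocks. So $\range(U)$ is the orthogonal sum of a
  subspace in each block, and we choose an orthonormal basis in each.
\end{proof}

\medskip

Now let $r=2$, and let $\Phi_i$ and $\mu_i$ denote the function
\eqref{eq:Phi} and the maximum \eqref{eq:max} for the tensor $\cA_i$.
The assumption in \cite[Proposition 5.2]{ed20} is that the optimal error
is smaller than the error obtained by approximating one block and
discarding the other. By \eqref{eq:pyth} the squares of these errors are
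$\|\cA\|^2-\mu$ and $\|\cA\|^2-\mu_i$, so the assumption
reads\footnote{If $m_i=1$, then the $i$th form in \eqref{eq:forms} cannot
occur, and the $i$th inequality is omitted.}
\begin{equation}
  \label{eq:cond}
  \mu>\mu_i,\qquad i=1,2 .
\end{equation}

\begin{proposition}\label{prop:main}
  Under the assumptions of Lemma \ref{lem:split} with $r=2$, suppose
  that \eqref{eq:cond} holds. Then one can choose
  \begin{equation}
    \label{eq:indicator}
    U=\begin{pmatrix}u_1&0\\0&u_2\end{pmatrix},
  \end{equation}
  and with this choice the core tensor has diagonal 3-slices.
\end{proposition}

\begin{proof}
  The first two forms in \eqref{eq:forms} would give
  $\mu=\Phi_i(U_i,W)\le\mu_i$, so $U$ has the third. The 3-slices of
  $\cF$ are the matrices $U\tp A(w_k)U$, which are diagonal because
  $A(w_k)$ is block diagonal.
\end{proof}

\medskip

\begin{corollary}\label{cor:nonneg}
  If, in Proposition \ref{prop:main}, the tensor $\cA$ is nonnegative,
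  then $u_1$ and $u_2$ can be chosen nonnegative.
\end{corollary}

\begin{proof}
  Put $p_i=\cA_i\cdot(u_i,u_i)_{1,2}$ and
  $q_i=\cA_i\cdot(|u_i|,|u_i|)_{1,2}$, so that $|p_i|\le q_i$. If
  $\lambda=1$, let $Z=|W|$. If $\lambda\ge2$, let $Z$ have $\lambda$
  orthonormal columns whose span contains $q_1$ and $q_2$. In both cases
  $\|Z\tp q_i\|\ge\|W\tp p_i\|$, and thus
  \[
    \Phi(|U|,Z)=\sum_{i=1}^2\|Z\tp q_i\|^2
    \ge\sum_{i=1}^2\|W\tp p_i\|^2=\Phi(U,W).
  \]
  By \eqref{eq:indicator} the columns of $|U|$ are orthonormal, so
  uniqueness gives $\range(|U|)=\range(U)$, and we can replace $U$ by
  $|U|$.
\end{proof}

\medskip

This completes the proof of the main result. The statements in
\cite{ed20} are the special case where $r=2$, $\lambda\le2$, the blocks
are irreducible, and $\range(W)$ is unique as well.

\subsection{Two Structures with Explicit Solutions}
\label{sec:explicit}

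The results of this subsection are independent of those above. First let
the two blocks occupy different 3-slices. The solution for this case is
stated, for nonnegative irreducible blocks and without proof, in
\cite[Proposition 5.4]{ed20}. Since uniqueness is not assumed, we
estimate $\Phi$ directly, choosing the basis as in the CS decomposition
\cite{govl13}.

\medskip

\begin{proposition}\label{prop:sum}
  Let $\cA_i\in\RR^{m_i\times m_i\times n_i}$, $i=1,2$, be
  (1,2)-symmetric, and let
  \[
    \cA(:,:,1:n_1)=\begin{pmatrix}\cA_1&0\\0&0\end{pmatrix},\qquad
    \cA(:,:,n_1+1:n)=\begin{pmatrix}0&0\\0&\cA_2\end{pmatrix},
  \]
  where $n=n_1+n_2$. Let $(u_i,u_i,w_i)$ be a best rank-$(1,1,1)$
  approximation of $\cA_i$, with $\cA_i\cdot(u_i,u_i)_{1,2}=\tau_iw_i$.
  Assume that the rank-$(2,2,2)$ maxima $\mu_i$ of the blocks (defined
  for $m_i,n_i\ge2$) satisfy $\mu_i<\tau_1^2+\tau_2^2$, $i=1,2$. Then
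  \[
    U=\begin{pmatrix}u_1&0\\0&u_2\end{pmatrix},\qquad
    W=\begin{pmatrix}w_1&0\\0&w_2\end{pmatrix}
  \]
  give a best rank-$(2,2,2)$ approximation of $\cA$, whose core has the
  3-slices $\dg(\tau_1,0)$ and $\dg(0,\tau_2)$. Up to the choice of
  bases, every solution arises in this way.
\end{proposition}

\begin{proof}
  Multiplication gives the stated core, so
  $\Phi(U,W)=\tau_1^2+\tau_2^2$. Let $(X,Z)$ satisfy the constraints in
  \eqref{eq:max}, with block rows $X_1,X_2$ and $Z_1,Z_2$. Choose $Y_i$
  with two orthonormal columns and $\range(Y_i)\supseteq\range(Z_i)$. The
  range of $\dg(Y_1,Y_2)$ contains that of $Z$, so the last expression in
  \eqref{eq:Phi} gives
  \[
    \Phi(X,Z)\le\Phi_1(X_1,Y_1)+\Phi_2(X_2,Y_2).
  \]
  After a change of basis in $\range(X)$ we have $X_1\tp X_1=\dg(a,b)$
  with $1\ge a\ge b\ge0$. Thus $X_1=(\sqrt a\,v_1\;\;\sqrt b\,v_2)$,
  where $V=(v_1\;v_2)$ has orthonormal columns. When $V$ is replaced by
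  $X_1$ in the last sum in \eqref{eq:Phi}, the $(1,1)$ term is multiplied
  by $a^2\le a$, and the other terms by at most $b$. Therefore
  \[
    \Phi_1(X_1,Y_1)\le b\,\Phi_1(V,Y_1)+(a-b)\,\Phi_1(v_1,Y_1)
    \le b\mu_1+(a-b)\tau_1^2,
  \]
  because $|\tau_i|$ is the maximum of $\|\cA_i\cdot(x,x)_{1,2}\|$ over
  unit vectors $x$. Since $X_2\tp X_2=\dg(1-a,1-b)$, the same estimate
  applies to the second block, with $(1-b,1-a)$ in place of $(a,b)$.
  Adding, we get
  \[
    \Phi(X,Z)\le b\mu_1+(1-a)\mu_2+(a-b)(\tau_1^2+\tau_2^2)
    \le\tau_1^2+\tau_2^2,
  \]
  as the three weights are nonnegative and sum to one.

  Equality requires $a=1$ and $b=0$, that is, $X=\dg(x_1,x_2)$ with unit
  vectors $x_i$. With $p_i=\cA_i\cdot(x_i,x_i)_{1,2}$, it then requires
  that $\|p_i\|=|\tau_i|$ and that both columns of $\dg(p_1,p_2)$ lie in
  $\range(Z)$. These columns are nonzero, since
  $\tau_i^2\le\mu_i<\tau_1^2+\tau_2^2$ for $i=1,2$. Hence they span
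  $\range(Z)$, and $(x_i,x_i,p_i/\|p_i\|)$ is a best rank-$(1,1,1)$
  approximation of $\cA_i$.
\end{proof}

\medskip

The last structure corresponds to a sequence of bipartite graphs
\cite[Proposition 5.5]{ed20}. Here a norm bound suffices. A prime denotes
transposition of every 3-slice.

\medskip

\begin{proposition}\label{prop:bipartite}
  Let $(u,v,w)$ be a best rank-$(1,1,1)$ approximation of
  $\cB\in\RR^{m_1\times m_2\times n}$, i.e., a maximizer of
  $|x\tp B(z)y|$ over unit vectors $x,y,z$, with signs such that
  $\tau=u\tp B(w)v\ge0$. Put
  \[
    \cA=\begin{pmatrix}0&\cB\\ \cB'&0\end{pmatrix},\qquad
    U=\begin{pmatrix}0&u\\v&0\end{pmatrix},\qquad
    \cF=\begin{pmatrix}0&\tau\\ \tau&0\end{pmatrix}.
  \]
  Then $(U,U,w)$ is a best rank-$(2,2,1)$ approximation of $\cA$, with
  core $\cF$. It is unique if $(u,v,w)$ is unique up to signs.
\end{proposition}

\begin{proof}
  For a unit vector $z$ we have $\|A(z)\|_2=\|B(z)\|_2\le\tau$. So, for
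  $X\tp X=I_2$,
  \[
    \Phi(X,z)=\|X\tp A(z)X\|^2\le\|A(z)X\|^2\le2\tau^2,
  \]
  and the bound is attained since $U\tp A(w)U=\cF$. At any solution, each
  column $\binom{x}{y}$ of $X$ must satisfy $\|B(z)\tp x\|=\tau\|x\|$ and
  $\|B(z)y\|=\tau\|y\|$. If $(u,v,w)$ is unique, this forces $z=\pm w$,
  $x\in\range(u)$, and $y\in\range(v)$, so that $\range(X)=\range(U)$.
\end{proof}

\section{An Example}
\label{sec:example}

Without uniqueness it can happen that \emph{no} solution has any of the
forms \eqref{eq:forms}, even if the blocks are positive and
\eqref{eq:cond} holds. Let $\cA\in\RR^{4\times4\times2}$ be given by
\eqref{eq:block} with
\[
  \cA_i(:,:,1)=\begin{pmatrix}d_i+4&2\\2&d_i-4\end{pmatrix},\qquad
  \cA_i(:,:,2)=\begin{pmatrix}d_i-4&2\\2&d_i+4\end{pmatrix},
\]
where $d_1=9$ and $d_2=7$. In the rank-$(2,2,2)$ problem we can take
$Z=I_2$. The first two forms in \eqref{eq:forms} give the values
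$\mu_1=\|\cA_1\|^2=404$ and $\mu_2=\|\cA_2\|^2=276$. For the third, let
$u_i=(\cos\theta,\sin\theta)\tp$ and $t=\sin2\theta$. Then
\[
  \Phi_i(u_i,I_2)=2(d_i+2t)^2+32(1-t^2),
\]
which has the derivative $8d_i-48t>0$ on $[-1,1]$. The largest value of
$\Phi$ for the third form is therefore $242+162=404$. On the other hand,
\[
  X=\frac1{10}\begin{pmatrix}7&5\\7&-5\\1&5\\-1&5\end{pmatrix}
  \quad\mbox{gives}\quad X\tp X=I_2,\quad
  X\tp\cA(:,:,k)X=\begin{pmatrix}10.88&\pm3.2\\ \pm3.2&8\end{pmatrix},
\]
with the plus sign for $k=1$ and the minus sign for $k=2$. Hence
$\mu\ge\Phi(X,I_2)=405.7088>404$. Thus \eqref{eq:cond} holds, but no
solution splits along the blocks: the solution subspaces come in distinct
pairs $\range(U)$, $\range(SU)$. By continuity, the same is true for all
nearby (1,2)-symmetric tensors of the form \eqref{eq:block}.

The example also bears on the proof of \cite[Lemma 5.1]{ed20}. There the
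off-diagonal blocks of the approximating tensor are taken to vanish
because deleting them lowers the error, and uniqueness is not invoked.
However, deleting them may raise the rank, and the example shows that
this reasoning alone cannot give the conclusion. By Lemma
\ref{lem:split}, the statement itself is correct.

\section{Conclusions}
\label{sec:conclusions}

A tensor is block diagonal precisely when it is invariant under the
reflection $S$ in its first two modes. When the solution subspace of the
best approximation problem is unique, it has the same invariance, and the
main structure result of \cite{ed20} follows without any analysis of the
approximating tensor. The argument does not depend on the rank in the
third mode. In particular it covers the rank-$(2,2,3)$ approximations
that are used in the algorithm of \cite{ed20}.

\end{document}
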